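# MaNIACS Without Shattering: A Short Proof of Its Guarantee through Double Counting

Claude

*Autonomous unpublished manuscript*

"Double, double toil and trouble" — *Macbeth*

## ABSTRACT

MaNIACS, an algorithm of Preti, De Francisci Morales, and Riondato, uses a random sample of vertices to find the frequent subgraph patterns of a labeled graph. Their main theorem says that, with probability at least $1-\delta$, every frequent pattern is reported with a valid error bound. Its proof rests on the optimal sampling theorem for range spaces of bounded Vapnik-Chervonenkis (VC) dimension, in a sample-dependent form. We give an elementary proof for the unchanged algorithm. The number that the algorithm computes to bound the empirical VC-dimension also bounds the total size of the large image sets on the sample. A comparison of two independent samples turns this count into the error guarantee. The only result we import is Hoeffding's inequality for a single sum, and the universal constant left unspecified in the theorem can be taken to be 100.

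## KEYWORDS

Double counting, Minimum Node Image, Pattern mining, Sampling

## 1 INTRODUCTION

Frequent Subgraph Pattern Mining (FSPM) asks for the small labeled graphs that occur often in a large one. MaNIACS [9] estimates their frequencies on a sample of $s$ vertices, working through patterns with $1,\dots,k$ vertices. At each level it computes an integer $b$ from the sample and sets

$$\varepsilon=\sqrt{\frac{c\,(b+\ln(k/\delta))}{s}},\tag{1}$$

where $c$ is a universal constant. It then discards the patterns whose estimate is more than $\varepsilon$ below the frequency threshold.

Two things make (1) hard to justify. It has no term for the number of patterns and no factor $\ln s$, so a plain union bound does not give it. Also, $b$ depends on the sample whose quality it is meant to certify. The original proof shows, in three lemmas, that $b$ bounds an empirical VC-dimension, and then invokes a general sampling theorem [9, Thm. 3.1] that contains both difficulties.

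**Contributions.** We prove the main theorem of [9] (Thm. 4.5 there, Thm. 4.3 here) without that theorem and without those lemmas.

- We show by double counting that the large image sets on the sample have total size at most $2^{b+2}s$ (Lemma 4.1). This is much more restrictive than having VC-dimension at most $b$.
- We show that this count alone yields (1) (Lemma 4.2). Each set is charged a failure probability proportional to its size, which settles the first difficulty. We ask that *two* independent samples both fail, which settles the second.
- The proof covers all input parameters, sampling without replacement, and the additional pruning rules of [9]. It uses no shattering, Sauer–Shelah lemma, packing bound, chaining, or Rademacher averages.

## 2 RELATED WORK

The algorithm, the theorem, and the closing level-by-level induction are due to Preti et al. [9]. All our references are to the conference version. The frequency measure and its anti-monotonicity are due to Bringmann and Nijssen [4].

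**Sampling theorems.** The bound used in [9] is attributed there to Li, Long, and Srinivasan [8], whose proof combines symmetrization with chaining. The simplest self-contained proof we know is by Csikós and Mustafa [5]. It uses the Sauer–Shelah lemma, an induction on the accuracy, a packing lemma, and chaining. Hanneke and Shaeiri [6] recently gave a new proof of a packing bound, which supplies one of these ingredients. The theorems in [5, 8] assume a complexity bound for the whole range space. Using a value observed on the sample takes a further argument, such as concentration of the empirical VC-dimension or VC-entropy [1, 3].

We do not reprove these general results, because MaNIACS does not need them. For example, the initial segments of an ordered $s$-element set have VC-dimension 1, but their total size is about $s^2/2$. By Lemma 4.1, the algorithm would assign them a value $b$ of order at least $\log s$.

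**Borrowed ideas.** Comparing a sample with an independent copy goes back to Vapnik and Chervonenkis [12]. Shawe-Taylor et al. [11] combine this comparison with a union bound over observed complexity levels. They need a separate condition to transfer the complexity from one sample to both. Our variation, requiring both samples to fail, makes that transfer unnecessary. The count of incidences is the one that opens the Beck–Fiala argument [2]. The thinner tails of small sets are also exploited in, e.g., [5, 10].

## 3 PRELIMINARIES

### 3.1 Patterns and frequencies

Let $G$ be a finite simple graph with vertex set $V$ and vertex labels from a finite set $L$. A *pattern* is a connected labeled graph with at most $k$ vertices, taken up to isomorphism. A *parent* of a pattern is a connected induced subgraph with one vertex fewer. An *embedding* of a pattern $P$ is a label-preserving isomorphism from $P$ onto an induced subgraph of $G$.

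An *orbit* of $P$ is an orbit of its group of label-preserving automorphisms. For an orbit $A$, a vertex $u\in A$, and a nonempty $S\subseteq V$, the *image set* is

$$\mathsf Z_S(A)=S\cap\{\psi(u):\psi\text{ is an embedding of }P\}.$$

Composing with automorphisms shows that the choice of $u$ is irrelevant. The Minimum Node Image *frequency* of $P$ on $S$ is

$$\mathsf f_S(P)=\min_{A\text{ orbit of }P}\frac{|\mathsf Z_S(A)|}{|S|}.$$

Given $\tau\in(0,1)$, a pattern is *frequent* if $\mathsf f_V(P)\ge\tau$. Let $\mathcal F_i$ be the set of frequent patterns with $i$ vertices.

### 3.2 Samples and traces

From now on $S$ is a uniformly random $s$-element subset of $V$, with $1\le s\le|V|$, and $S_\lambda$ is the set of its vertices with label $\lambda$. For a family $\mathcal R$ of subsets of $V$, we write $\mathcal R|_T=\{R\cap T:R\in\mathcal R\}$ for the family of its distinct *traces* on $T$.

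**Theorem 3.1 (Hoeffding [7, Thms. 2 and 4]).** *Let $X$ be the sum of $m\ge1$ uniform draws without replacement from a finite population of numbers lying in an interval of length $w$. For every $u>0$,*

$$\Pr(|X-\mathbb E X|>u)\le 2\exp\!\left(-\frac{2u^2}{mw^2}\right).$$

## 4 APPROXIMATE FSPM

This section states the results. Their complete proofs are in Appendix A.

### 4.1 The search space

**Fact 1 ([4]).** *Every parent of a frequent pattern is frequent.*

Indeed, embeddings of a pattern restrict to embeddings of a parent. So each image set of the parent contains an image set of the pattern.

### 4.2 Sparse families

The integer $b$ is computed by the function `getEVCBound`. Its input is a list $D_\lambda$ of subsets of $S_\lambda$ for each label $\lambda$. It forms two numbers per label.¹

- Let $g_\lambda$ be the largest integer $g\ge0$ such that at least $g$ vertices each lie in at least $2^{g-1}$ members of $D_\lambda$. Set $g_\lambda^*=g_\lambda-1$ if $g_\lambda\ge1$ and no member contains $g_\lambda$ such vertices. Otherwise set $g^*_\lambda=g_\lambda$.
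- Let $a_1\ge a_2\ge\cdots$ be the sizes of the members of $D_\lambda$. Let $h_\lambda^*$ be the largest integer $h\ge0$ such that $D_\lambda$ has at least $2^h-1$ members and $a_{n_j}\ge h-j$ for all $0\le j<h$, where $n_j=\sum_{z=0}^j\binom hz$.

It returns $b=\max_\lambda\min\{g_\lambda^*,h_\lambda^*\}$. Note that $b\ge1$ if some listed set is nonempty.

¹ These are the quantities of [9, Lemmas 4.2 and 4.3], which Alg. 2 there is described as computing. We use their definitions only.

Call a list of subsets of an $s$-element set **$b$-sparse** if the sizes of its members with more than $2b+2$ elements sum to at most $2^{b+2}s$. A $b$-sparse list stays $b$-sparse when members are deleted or replaced by subsets.

**Lemma 4.1.** *If `getEVCBound` returns $b$, then the concatenation of the lists $D_\lambda$ is $b$-sparse.*

The next lemma is the only probabilistic step. It holds for any family of sets and assumes sparsity only on the sample actually drawn.

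**Lemma 4.2.** *Let $\mathcal R$ be a family of subsets of $V$ and let $\phi\in(0,1)$. With probability at least $1-\phi$, the following holds for all integers $b\ge0$ with $b+\ln(1/\phi)\ge\ln2$. If $\mathcal R|_S$ is $b$-sparse, then*

$$\left|\frac{|R\cap S|}{s}-\frac{|R|}{|V|}\right|\le10\sqrt{\frac{b+\ln(1/\phi)}{s}}\quad\text{for every }R\in\mathcal R.$$

### 4.3 The algorithm and its guarantee

MaNIACS takes $G$, $k$, $\tau$, $s$, and $\delta\in(0,1)$. It draws $S$ and lets $\mathcal H_1$ be the set of all one-vertex patterns. For $i=1,\dots,k$, as long as $\mathcal H_i$ is nonempty, it performs three steps.

1. For each $\lambda$, let $D_\lambda$ list the distinct sets $\mathsf Z_S(A)$, where $A$ ranges over the orbits with label $\lambda$ of the patterns in $\mathcal H_i$. Compute $b$, and obtain $\varepsilon$ from (1). Remove from $\mathcal H_i$ every $P$ with $\mathsf f_S(P)<\tau-\varepsilon$. Repeat until nothing is removed or $\mathcal H_i$ is empty.
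2. Output $(P,\mathsf f_S(P),\varepsilon)$ for each $P\in\mathcal H_i$, using the last value of $\varepsilon$.
3. If $i<k$, let $\mathcal H_{i+1}$ consist of the patterns with $i+1$ vertices whose parents all lie in $\mathcal H_i$.

**Theorem 4.3 ([9, Thm. 4.5], with an explicit constant).** *Let $c\ge100$. With probability at least $1-\delta$, MaNIACS outputs, for every frequent pattern $P$, a triplet $(P,\mathsf f_S(P),\varepsilon_P)$ with $|\mathsf f_S(P)-\mathsf f_V(P)|\le\varepsilon_P$.*

*Additional pruning.* The refined algorithm of [9, Sect. 4.3.2] also computes $b$ from supersets of the image sets. It lists one superset per orbit, inside the appropriate $S_\lambda$, and keeps repetitions. It also removes $P$ as soon as an upper bound on $\mathsf f_S(P)$ falls below $\tau-\varepsilon$, for a value $\varepsilon$ already computed at that level. At level 1 the supersets equal the image sets, so nothing changes there. Our proof covers these refinements. It also allows sets from removed patterns to stay in the lists.

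## 5 THE CONSTANT AND THE SAMPLING MODEL

The analysis in [9] leaves $c$ unspecified, while the experiments use $c=0.5$. Our proof does not cover that value, and no proof can cover it for all inputs. Take 20 isolated vertices with distinct labels, $k=s=1$, $\tau=1/20$, and $\delta=1/2$. The pattern of the sampled vertex is frequent and its estimate is off by $0.95$. Yet $b=1$, so $c=0.5$ gives $\varepsilon<0.93$, and the guarantee fails on every sample. The theorem is therefore a statement about a sufficiently large universal constant. This example says nothing about accuracy at practical sample sizes, and we have not optimized the value 100.

The theorem also holds for sampling with replacement, with each draw counted as a separate point. Apply Lemma 4.2 to the sets $R\times\{1,\dots,M\}$ in $V\times\{1,\dots,M\}$. Its conclusion depends only on the first coordinates of the draws, which converge in distribution to independent uniform vertices as $M\to\infty$. The rest of the proof is unchanged.

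## 6 CONCLUSIONS

The guarantee of MaNIACS follows from a count of incidences and Hoeffding's inequality. Since Lemma 4.2 uses only sparsity, the algorithm could equally well take the least $b\ge1$ for which its lists are $b$-sparse. That value requires only the sizes of the listed sets, and by Lemma 4.1 it never exceeds a positive value returned by `getEVCBound`.

## REFERENCES

[1] P. L. Bartlett, S. Boucheron, and G. Lugosi. 2002. Model selection and error estimation. *Machine Learning* 48, 85–113.

[2] J. Beck and T. Fiala. 1981. "Integer-making" theorems. *Discrete Appl. Math.* 3, 1–8.

[3] S. Boucheron, G. Lugosi, and P. Massart. 2000. A sharp concentration inequality with applications. *Random Structures & Algorithms* 16, 277–292.

[4] B. Bringmann and S. Nijssen. 2008. What is frequent in a single graph? In *PAKDD*. 858–863.

[5] M. Csikós and N. H. Mustafa. 2020. Optimal approximations made easy. arXiv:2008.08970.

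[6] S. Hanneke and A. Shaeiri. 2026. Shattering, stars, and thresholds. arXiv:2612.37345.

[7] W. Hoeffding. 1963. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

[8] Y. Li, P. M. Long, and A. Srinivasan. 2001. Improved bounds on the sample complexity of learning. *J. Comput. System Sci.* 62, 516–527.

[9] G. Preti, G. De Francisci Morales, and M. Riondato. 2021. MaNIACS: Approximate mining of frequent subgraph patterns through sampling. In *KDD*. doi:10.1145/3447548.3467344.

[10] E. Segal-Halevi and A. Hassidim. 2016. Concentration inequalities for random sets. arXiv:1612.08580.

[11] J. Shawe-Taylor, P. L. Bartlett, R. C. Williamson, and M. Anthony. 1998. Structural risk minimization over data-dependent hierarchies. *IEEE Trans. Inform. Theory* 44, 1926–1940.

[12] V. N. Vapnik and A. Ya. Chervonenkis. 1971. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* 16, 264–280.

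## A SUPPLEMENTARY MATERIAL

### A.1 The count

**Proof of Lemma 4.1.** Call a set *large* if it has more than $2b+2$ elements. It suffices to show that the large members of each $D_\lambda$ have total size at most $2^{b+2}|S_\lambda|$, and to sum over $\lambda$. For each $\lambda$, either $h_\lambda^*\le b$ or $g_\lambda^*\le b$.

If $h_\lambda^*\le b$, then fewer than $2^{b+1}$ members are large, since otherwise $h=b+1$ would pass the test defining $h_\lambda^*$. Each has size at most $|S_\lambda|$, which gives the bound.

If $g_\lambda^*\le b$, then $g_\lambda<b+2$, so at most $b+1$ vertices lie in $2^{b+1}$ or more members. Delete these vertices. At most $2^{b+1}|S_\lambda|$ incidences between vertices and members remain. Every large member keeps at least half of its elements, which again gives the bound. ∎

### A.2 The two samples

**Proof of Lemma 4.2.** Fix $b$ with $x=b+\ln(1/\phi)\ge\ln2$, and put $t=4\sqrt{sx}$. Call an $s$-element set $T\subseteq V$ *bad* if $\mathcal R|_T$ is $b$-sparse and some $R_T\in\mathcal R$ satisfies

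$$\left||R_T\cap T|-\frac{s|R_T|}{|V|}\right|>\frac{5t}{2}.$$

The conclusion fails for this $b$ exactly when $S$ is bad. Let $p$ be the probability of this event. We may assume that a bad set exists. Then $t<s$, and so $t=16sx/t>16x\ge2b+2$.

Let $S'$ be an independent copy of $S$, and write $\chi(Z)=|Z\cap S|-|Z\cap S'|$. Let $\mathcal E$ be the event that *both $S$ and $S'$ are bad and $|\chi(R)|>2t$ for some $R\in\mathcal R$.*

*Lower bound.* Condition on a bad $S$. The set $S'$ is bad with probability $p$. By Thm. 3.1, $|R_S\cap S'|$ is within $t/2$ of its mean $s|R_S|/|V|$, except with probability at most $2e^{-t^2/(2s)}=2e^{-8x}$. If both things happen, then $\mathcal E$ holds with $R=R_S$. Hence

$$\Pr(\mathcal E)\ge p\,(p-2e^{-8x})\ge p^2-2e^{-8x}.\tag{2}$$

*Upper bound.* Condition instead on the symmetric difference $W=S\,\triangle\,S'$. If $W$ is not the symmetric difference of two bad sets, then $\mathcal E$ is impossible. Otherwise fix bad sets $T,T'$ with $T\,\triangle\,T'=W$, *chosen as a function of $W$ alone*. Only vertices of $W$ contribute to $\chi$, and each of them lies in exactly one of $T$ and $T'$. Therefore

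$$\chi(R)=\chi(R\cap T)+\chi(R\cap T').$$

So $\mathcal E$ forces $|\chi(Z)|>t$ for some $Z$ in $\mathcal R|_T$ or $\mathcal R|_{T'}$. Such a set $Z$ has more than $t>2b+2$ elements.

Given $W$, the set $S\setminus S'$ is a uniformly random half of $W$, by symmetry. Thus, for a fixed $Z$, the value $\chi(Z)$ is a sum of $|Z\cap W|\le|Z|$ draws without replacement from a population with equally many $+1$'s and $-1$'s. For $1\le|Z|\le s$, Thm. 3.1 gives

$$\Pr\bigl(|\chi(Z)|>t\bigm|W\bigr)\le2e^{-8xs/|Z|}\le\frac{2|Z|}{s}\,e^{-8x}.$$

The last step uses $e^{y(u-1)}\ge u$ for $y,u\ge1$, with $y=8x$ and $u=s/|Z|$. Sum over the members with more than $2b+2$ elements of the two $b$-sparse families $\mathcal R|_T$ and $\mathcal R|_{T'}$, and average over $W$. This gives

$$\Pr(\mathcal E)\le2^{b+4}e^{-8x}.\tag{3}$$

*Summing over $b$.* By (2) and (3), $p^2\le(2^{b+4}+2)e^{-8x}$. Since $e^4>50$,

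$$p\le5\cdot2^be^{-4x}\le5\phi^4\,25^{-b}.$$

If $\phi\le1/2$, the sum of these bounds over $b\ge0$ is $\frac{125}{24}\phi^4\le\phi$. If $\phi>1/2$, only $b\ge1$ is allowed, and the sum is $\frac5{24}\phi^4\le\phi$. ∎

### A.3 The guarantee

**Proof of Thm. 4.3.** The families

$$\mathcal R_i=\{\mathsf Z_V(A):A\text{ is an orbit of some }P\in\mathcal F_i\},\qquad1\le i\le k,$$

do not depend on $S$. With probability at least $1-\delta$, the conclusion of Lemma 4.2 holds for all of them with $\phi=\delta/k$. Fix such an $S$.

Suppose the algorithm computes $b$ and $\varepsilon$ at level $i$, at a moment when $\mathcal F_i\subseteq\mathcal H_i$. Since $\mathsf Z_S(A)=\mathsf Z_V(A)\cap S$, the family $\mathcal R_i|_S$ arises from the listed sets by deleting some and, if supersets are used, shrinking others. By Lemma 4.1 it is $b$-sparse.

We also have $b+\ln(k/\delta)\ge\ln2$. This is clear if $k\ge2$. If $k=1$, some listed set is nonempty, so $b\ge1$: the image sets initially cover $S$, and any round that removes a pattern removes all those with an empty image set.

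Lemma 4.2 now shows that $|\mathsf Z_S(A)|/s$ is within $\varepsilon$ of $|\mathsf Z_V(A)|/|V|$ for every orbit $A$ of every $P\in\mathcal F_i$. Taking minima over the orbits,

$$|\mathsf f_S(P)-\mathsf f_V(P)|\le\varepsilon\quad\text{for all }P\in\mathcal F_i.\tag{4}$$

In particular $\mathsf f_S(P)\ge\tau-\varepsilon$, so no removal based on this $\varepsilon$ affects $\mathcal F_i$.

The inclusion $\mathcal F_1\subseteq\mathcal H_1$ holds initially. By (4), removals preserve $\mathcal F_i\subseteq\mathcal H_i$, and by Fact 1, step 3 carries the inclusion to the next level. Hence at each level every pattern of $\mathcal F_i$ is output with a value $\varepsilon$ satisfying (4).

Finally, if the algorithm stops early because $\mathcal H_i$ is empty, then $\mathcal F_i$ is empty. So are all later $\mathcal F_j$, by Fact 1, because every pattern with at least two vertices has a parent (delete a leaf of a spanning tree). ∎
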